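# Forecasting with a large number of nonstationary predictors: is Bayesian regression valid in levels?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies Bayesian regression with a Gaussian prior on $n$ undifferenced time series observed for $T$ periods. The factors are strong and the idiosyncratic components are well-conditioned mixtures of independent series. Both may be stationary or integrated of order one, with increments that have bounded fourth moments. We prove that the shrinkage proposed for stationary panels still gives consistent forecasts, on average over a recursive evaluation period, if $n/\sqrt T\to\infty$. A suitable tightness gives an excess mean squared error of order at most $T^{-2/5}+n^{-1/2}+T/n^2$. In a Gaussian example no nonrandom tightness improves either this rate or the threshold $\sqrt T$. In the same example, regression on $o(\sqrt T)$ principal components is inconsistent, and so is the population regression unless $n/T\to\infty$. A drifting intercept removes the threshold. Combined with a prior from an independent training sample, it gives the best rate available to any method when $n\le (T/\log T)^2$.

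JEL Classification: C11, C32, C38, C53

Keywords: Bayesian VAR, ridge regression, unit roots, spurious regression, principal components, large cross-sections

## 1 Introduction

Large Bayesian vector autoregressions are a standard tool in macroeconomic forecasting. They are commonly estimated on data in levels, without testing for unit roots or cointegration (Bańbura et al., 2010; Giannone et al., 2015). Their usual justification is the theorem of De Mol, Giannone and Reichlin (2008), henceforth DGR: under a factor structure, a Gaussian prior that tightens with the size of the panel gives consistent forecasts. That theorem assumes stationary data.

Stationarity is central to the argument. Shrinkage works because the factors produce a few dominant eigenvalues, which the prior retains while it suppresses the others. When the idiosyncratic components have unit roots, the dominant eigenvalues are spurious (Onatski and Wang, 2021), and a stationary factor may be hidden behind a growing number of them. Moreover, an average of $n$ independent random walks has variance of order $T/n$. Cross-sectional averaging therefore no longer reveals the factors, unless there are many more series than observations.

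This paper determines when Bayesian regression works in levels and how accurate it is. We assume strong factors, a fixed number of lags, and idiosyncratic components that are well-conditioned mixtures of independent series. Only the increments of the predictors are restricted. Stationary, nearly integrated and integrated components may thus be mixed in unknown proportions. Accuracy is measured by the squared distance from the efficient forecast, averaged over the second half of the sample.

We find that the prior of DGR, with a free intercept, remains consistent provided that $n/\sqrt T\to\infty$. With a suitable tightness the error is of order at most

$$\rho_{nT}=T^{-2/5}+n^{-1/2}+T/n^2 .\tag{1}$$

In a Gaussian example, every nonrandom tightness gives an error of order at least $\min(1,\rho_{nT})$. Hence the threshold and all three terms are sharp.

The example also shows that the equivalence with a few principal components breaks down in levels. Regression on $o(\sqrt T)$ components is inconsistent for every $n$. More surprisingly, when $\sqrt T\ll n\ll T$ the estimated regression is consistent although the population regression on the same predictors is not. The explanation is that the idiosyncratic trends, fitted spuriously, act as a time-varying intercept. This intercept absorbs the trend that contaminates the cross-sectional average.

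This suggests two changes to the prior. An explicit drifting intercept removes the term $T/n^2$. If, in addition, the prior covariance is taken from the differences in an independent training sample, then $T^{-2/5}$ is replaced by $(\log T)/T$. The remaining term $n^{-1/2}$ cannot be improved by any method when $n\le T^2$.

Earlier work on ridge and ridgeless regression in factor models relies on a time-invariant covariance matrix of the predictors (Carrasco and Rossi, 2016; Bunea et al., 2022; Carriero et al., 2026). In particular, De Mol et al. (2024) sharpen the rate of DGR and show that it matches that of principal components. For nonstationary panels, Bai (2004) requires stationary idiosyncratic components. Bai and Ng (2004), Barigozzi et al. (2021) and Hamilton et al. (2026) first transform the data to stationarity, and Bai and Ng recover the path of the factors uniformly when $T/n\to0$. Results on the Lasso with many integrated predictors assume sparsity (Mei and Shi, 2024). We know of no earlier consistency theorem for Gaussian shrinkage in a factor model with many idiosyncratic unit roots.

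Two ideas are borrowed. Phillips (1998) showed that many independent stochastic trends can reproduce a given trend. The control of cumulated prediction errors by a log-determinant goes back to Lai and Wei (1982), Vovk (2001) and Azoury and Warmuth (2001); see Zhdanov and Kalnishkan (2013) for the identity we use. We apply that identity twice, once along time and once along the cross-section.

Section 2 defines the forecasts. Section 3 explains the mechanism in an example, Section 4 states the results and Section 5 concludes. Proofs are in the appendices.

## 2 Three forecasts based on data in levels

Let $Z_t$ be an $n$-dimensional process and let $X_t=(Z_t',\dots,Z_{t-p}')'$, $t=1,\dots,T$. Let $x_t$ contain a fixed number of predictors, possibly none, that are to be shrunk less. Typically these are the own lags of the target. Consider the regression

$$y_{t+h}=c+\phi'x_t+\beta'X_t+\text{error}.\tag{2}$$

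The *Bayesian forecast* treats the errors as i.i.d. $\mathcal N(0,\sigma^2)$. It uses a flat prior on $c$ and the independent priors

$$\phi\sim\mathcal N(0,\sigma^2\tau\,\Omega_0),\qquad \beta\sim\mathcal N\Big(0,\sigma^2\frac{\tau}{n}\,\Omega\Big).\tag{3}$$

The tightness $\tau$ and the matrices $\Omega_0,\Omega$ are nonrandom. The eigenvalues of both matrices lie in $[1/M,M]$ for a constant $M\ge2$. Coefficients on different series in $Z_t$ are independent a priori.

This allows for the lag decay and the distinction between own and other lags in the Minnesota prior (Litterman, 1986). Centering $\phi$ on a random walk amounts to redefining $y$. Without $x_t$, (3) is a prior of the type studied by DGR, whose conditions become $\tau T\to\infty$ and $\tau\sqrt T\to0$.

At origin $t$, the forecast $\hat y_{t+h|t}$ is the posterior mean of $c+\phi'x_t+\beta'X_t$, given the observations $(x_s,X_s,y_{s+h})$ for $1\le s\le t-h$. It is a ridge forecast and does not depend on $\sigma^2$. The Gaussian likelihood serves only to define it.

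We compare it with two other forecasts. The *principal components forecast* regresses $y_{s+h}$ on a constant and the first $k$ principal components of the demeaned $X_s$, computed on the same sample. The infeasible *population forecast* uses the nonrandom coefficients that minimize the mean squared error at date $t$.

Let $y_{t+h|t}$ be the efficient forecast, defined in Section 4. The loss is

$$R_{nT}=\frac2T\sum_{T/2<t\le T}\big(\hat y_{t+h|t}-y_{t+h|t}\big)^2 .$$

It is the excess conditional mean squared forecast error in a recursive out-of-sample exercise. A method is called consistent if $R_{nT}\to0$ in probability.

All limits are taken as $n,T\to\infty$. We write $A\gtrsim_p B$ if $B/A=O_p(1)$. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\Delta$ for first differences.

## 3 An example

Take $p=0$, $h=1$, $\Omega=I$, no $x_t$, and

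$$z_{it}=F_t+\xi_{it},\qquad \xi_{it}=\sum_{s=1}^t\varepsilon_{is},\qquad y_{t+1}=F_t+u_{t+1},\tag{4}$$

where all the $F_t,\varepsilon_{it},u_t$ are independent $\mathcal N(0,1)$. Each series is a common cycle plus its own stochastic trend. The efficient forecast is $F_t$. The rest of this section is heuristic and is not used in the proofs.

The cross-sectional average is $F_t+\bar\xi_t$, where $\bar\xi_t$ is a random walk with innovation variance $1/n$. This contamination may be large, but it moves slowly.

Since $\xi_s'\xi_t/n\approx\min(s,t)$, the prior (3) makes $\beta'\xi_t$ resemble a random walk with innovation variance $\sigma^2\tau$. Fitting such a term amounts to exponential smoothing of past residuals (Muth, 1960), over a window of about $\tau^{-1/2}$ periods. The smoother tracks $\bar\xi_t$ and removes it.

Four errors remain:

- Shrinkage biases the coefficient on the factor, at a cost of $(\tau T)^{-2}$.
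- Averaging noise over the window costs $\sqrt\tau$.
- The movement of $\bar\xi_t$ within the window costs $1/(n\sqrt\tau)$.
- With only $n$ trends, the window cannot be shorter than $T/n$. The previous cost is therefore at least $T/n^2$.

Balancing these gives (1).

## 4 Theory

Let $G_t=(x_t',F_t')'$. The dimension of $G_t$, the lag length $p$, the horizon $h$ and the constant $M$ are fixed. Everything else may depend on $n$ and $T$.

**A1)** $X_t=\Lambda F_t+\xi_t$ and
$$y_{t+h}=y_{t+h|t}+u_{t+h},\qquad y_{t+h|t}=\mu+g'G_t,$$
with $g$ nonrandom and $\|g\|\le M$. The processes $G_t,\xi_t,u_t$ are adapted to a filtration $\mathcal F_t$, with $\mathrm E(u_{t+h}|\mathcal F_t)=0$ and $\mathrm E(u_{t+h}^2|\mathcal F_t)\le M$.

**A2)** $\Lambda$ is nonrandom, its entries are bounded by $M$, and $\lambda_{\min}(\Lambda'\Lambda)\ge n/M$.

**A3)** $\mathrm E\|\Delta G_t\|^4\le M$. With $T_0=\lfloor T/4\rfloor$, the inequality $\lambda_{\min}\big(\sum_{t=2}^{T_0}\Delta G_t\Delta G_t'\big)\ge T/M$ holds with probability tending to one.

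**A4)** $\xi_t=(\zeta_t'B',\dots,\zeta_{t-p}'B')'$. The nonrandom $n\times n$ matrix $B$ has absolute row and column sums at most $M$, and $\|B^{-1}\|\le M$. The $n$ vectors of increments $\Delta\zeta_j=(\Delta\zeta_{jt})_{2-p\le t\le T}$ are independent with mean zero. For every vector $a$,
$$\mathrm E(a'\Delta\zeta_j)^2\le M\|a\|^2,\qquad \mathrm E(a'\Delta\zeta_j)^4\le M\big[\mathrm E(a'\Delta\zeta_j)^2\big]^2 .$$

The factors may be stationary or integrated, may be cointegrated, and may include a linear trend. Initial levels are unrestricted. The forecast errors may feed back into future predictors, as they do in a VAR. No independence between factors and idiosyncratic components is required.

Assumption A4 holds, for example, if the $\zeta_{jt}$ are independent first-order autoregressions started at zero, with arbitrary roots in $[0,1]$ and independent innovations of bounded variance and kurtosis. In the cross-sectional dimension it is more specific than the eigenvalue condition of DGR.

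Suppose that the factors and a given idiosyncratic component follow finite autoregressions. Then the conditional mean of the corresponding series has the form in A1, with its own lags in $x_t$ and enough lags of the factors in $F_t$. For $h=1$, (2) is then an equation of a large VAR in levels.

**Proposition 1** *Under A1–A4, if $T^{-1}\le\tau\le MT^{-1/2}$, the Bayesian forecast satisfies*

$$R_{nT}=O_p\Big(\frac1{\tau^2T^2}+\sqrt\tau+\frac1{n\sqrt\tau}+\frac T{n^2}\Big).$$

*In particular, it is consistent if also $\tau T\to\infty$ and $n/\sqrt T\to\infty$. If $n\ge\sqrt T$, the choice $\tau=T^{-4/5}+n^{-1}$ gives $R_{nT}=O_p(\rho_{nT})$.*

DGR recommend $\tau\propto T^{-1/2-\delta}$ with $0<\delta<1/2$. When $n/\sqrt T\to\infty$, each of these choices remains valid in levels. For $n\ge T^{4/5}$ the bound is minimized at $\delta=3/10$. The next result shows that the optimized bound cannot be improved.

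**Proposition 2** *In model (4), for every nonrandom choice of $\tau>0$, which may depend on $n$, $T$ and the forecast origin, the Bayesian forecast satisfies*

$$R_{nT}\gtrsim_p\min(1,\rho_{nT}).$$

*Hence, in this model, a consistent nonrandom choice of $\tau$ exists if and only if $n/\sqrt T\to\infty$.*

There are thus four regimes in model (4).

| Size of the panel | Order of the loss under the best tightness |
|---|---|
| $n=O(T^{1/2})$ | does not vanish |
| $T^{1/2}\ll n\le T^{2/3}$ | $T/n^2$ |
| $T^{2/3}\le n\le T^{4/5}$ | $n^{-1/2}$ |
| $n\ge T^{4/5}$ | $T^{-2/5}$ |

We now turn to the competing forecasts.

**Proposition 3** *In model (4):*

*(i) Every forecast $c_t+\beta_t'X_t$ with nonrandom coefficients, including the population forecast, has $R_{nT}\gtrsim_p T/(T+n)$.*

*(ii) The principal components forecast with a nonrandom number $k<n$ of components has $R_{nT}\gtrsim_p1$ if $k=o(\sqrt T)$.*

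*(iii) If $n\le T^2$, every forecast based on $(X_s,y_s)_{s\le t}$ has $R_{nT}\gtrsim_p n^{-1/2}$. This holds even if it uses the true parameters and additional data independent of (4).*

The proof of DGR compares the estimated coefficients with their population counterpart. By part (i), no such comparison can give Proposition 1 when $n\ll T$. By part (iii), the prior (3) attains the best rate of any method for $T^{2/3}\le n\le T^{4/5}$.

Outside this range the prior can be improved. We say that the intercept *drifts* if $c$ in (2) is replaced by $c_t$, with a flat prior on $c_1$ and independent $\mathcal N(0,\sigma^2/n)$ priors on the increments $\Delta c_t$.

**Proposition 4** *Assume A1–A4 and let the intercept drift. The following hold with no restriction on the relative growth of $n$ and $T$.*

*(i) With the prior (3) and $\tau=T^{-4/5}$,*
$$R_{nT}=O_p\big(n^{-1/2}+T^{-2/5}\big).$$

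*(ii) Replace $\Omega$ in (3) by a positive semidefinite, $\mathcal F_1$-measurable matrix that is independent of the increments in A4. Suppose that $\mathrm E\operatorname{tr}\Omega\le M$, and that $\lambda_{\min}(\Lambda'\Omega\Lambda)\ge n/M$ with probability tending to one. With $\tau=T^{-1/2}$,*
$$R_{nT}=O_p\big(n^{-1/2}+T^{-1}\log T\big).$$

For part (ii), take $\Omega$ to be the average of $\Delta X_s\Delta X_s'/n$ over a training sample that satisfies A2–A4. Its expected trace is bounded. Moreover, $\Lambda'\Omega\Lambda/n$ is the sample second moment of $(\Lambda'\Lambda/n)\Delta F_s+\Lambda'\Delta\xi_s/n$, and the last term has mean square $O(1/n)$. Both conditions therefore hold after enlarging $M$. The number of factors need not be known.

Independence from the later increments is a real restriction. It holds, after a short gap, when the idiosyncratic increments are finitely dependent and independent of the factors.

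By Proposition 3(iii), the rate in part (ii) is the best possible when $n\le(T/\log T)^2$. The terms $T/n^2$ and $T^{-2/5}$ in (1) are thus costs of the usual prior, while $n^{-1/2}$ is intrinsic to the problem.

## 5 Conclusions and open questions

Under A1–A4, Bayesian regression does not need the data to be made stationary. It is enough that the number of series grow faster than $\sqrt T$, and this condition cannot be weakened in general. Spurious regression on the idiosyncratic trends is what allows $n$ to be smaller than $T$. It is also what limits the rate to $T^{-2/5}$ in very large panels.

The upper bounds concern direct forecasts with a fixed number of lags, averaged over the origins of a recursive exercise. They do not cover a single forecast origin, rolling windows or iterated forecasts. Neither the upper bounds nor Proposition 2 cover a tightness chosen from the data. These cases remain open, as does an empirical assessment of the priors in Proposition 4.

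## 6 Appendix A: proof of Proposition 1

Below, $C$ denotes constants that depend only on $M$, $p$, $h$ and the dimension of $G_t$. Inequalities between symmetric matrices are in the positive semidefinite order. To prepare for Appendix C, let $\kappa=0$ for a constant intercept and $\kappa=1/n$ for a drifting one.

The prior on the intercept is flat, so adding constants to the predictors or to the target leaves the forecast errors unchanged. We may therefore assume $G_1=0$, $\xi_1=0$ and $\mu=0$. Write $f_t=g'G_t$ and

$$W_t=\begin{pmatrix}\Omega_0^{1/2}x_t\\ \Omega^{1/2}X_t/\sqrt n\end{pmatrix}=LG_t+\eta_t,\qquad L=\begin{pmatrix}\Omega_0^{1/2}&0\\0&\Omega^{1/2}\Lambda/\sqrt n\end{pmatrix},\qquad \eta_t=\begin{pmatrix}0\\ \Omega^{1/2}\xi_t/\sqrt n\end{pmatrix}.$$

By A2, the eigenvalues of $L'L$ lie in $[1/C,C]$. The shortest solution of $L'b=g$ is $b_0=L(L'L)^{-1}g$, and $\|b_0\|\le C$. Put $J^*=\|b_0\|^2/\tau$.

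Let $G,\Xi,H,Y_l$ be the matrices whose $t$-th rows are $G_t'$, $\xi_t'$, $\eta_t'$ and $(\zeta_{t-l}-\zeta_{1-l})'$. Then $\Xi=(Y_0B',\dots,Y_pB')$. Let $\Gamma$ be the $T\times T$ matrix with entries $\min(s,t)-1$. By A4, the columns of each $Y_l$ are independent, with mean zero and covariance at most $M\Gamma$. Also $\|B\|\le M$. Hence, for nonrandom $v$,

$$\mathrm E[\Xi vv'\Xi']\le C\|v\|^2\Gamma,\qquad \mathrm E[HH']\le C\Gamma,\qquad \mathrm E[Hb_0b_0'H']\le C\Gamma/n.\tag{5}$$

The $m\times m$ matrix with entries $\min(s,t)$ has eigenvalues

$$\Big[4\sin^2\frac{(2j-1)\pi}{4m+2}\Big]^{-1}\le\frac{(m+1)^2}{j^2},\qquad j=1,\dots,m.\tag{6}$$

Therefore, for all $a\ge0$,

$$\log\det(I+a\Gamma)\le\int_0^\infty\log(1+aT^2/x^2)\,dx=\pi T\sqrt a.\tag{7}$$

Define $w_t=(1,\sqrt\tau\,W_t',\sqrt\kappa\,\iota_t')'$, where $\iota_t=(1\{s\le t\})_{s=2}^T$. Let $A_0=\operatorname{diag}(0,I)$ and $A_t=A_0+\sum_{s\le t}w_sw_s'$, so that $A_1=I$. For a sequence $v$, let $\theta_t(v)$ attain the minimum

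$$J_t(v)=\min_\theta\Big\{\sum_{s\le t}(v_s-\theta'w_s)^2+\theta'A_0\theta\Big\}.$$

The map $\theta_t$ is linear, and the Bayesian forecast is $w_t'\theta_{t-h}(f+U)$ with $U_s=u_{s+h}$.

For $t\ge2$, put $\hat v_t=w_t'\theta_{t-1}(v)$, $\ell_t=w_t'A_{t-1}^{-1}w_t$ and $q_t=w_t'A_t^{-1}w_t=\ell_t/(1+\ell_t)$. The recursive least squares identities are

$$\theta_t-\theta_{t-1}=A_t^{-1}w_t(v_t-\hat v_t),\qquad J_t-J_{t-1}=\frac{(v_t-\hat v_t)^2}{1+\ell_t},\qquad \frac{\det A_t}{\det A_{t-1}}=1+\ell_t.\tag{8}$$

Here $J_1=0$. With $D=\log\det A_T$, the last identity gives $\sum_{t\ge2}q_t\le D$.

**Lemma 1** *Under A1–A4, if $\tau\le MT^{-1/2}$, then*
$$T\,R_{nT}\le O_p(1)\,\big[J_T(f)-J_{T_0}(f)\big]+O_p(1+\mathrm ED).$$

*Proof.* The fourth moments of $\|\Delta x_t\|$ and $\|\Delta X_t\|/\sqrt n$ are bounded. Thus $\max_t\|\Delta W_t\|^2=O_p(\sqrt T)$, and
$$K:=1+h\max_t\|\Delta w_t\|=O_p(1).$$
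Since $A_s\ge I$, for $s<t\le s+h$ we have
$$(w_t'A_s^{-1}w_t)^{1/2}\le(w_s'A_s^{-1}w_s)^{1/2}+\|w_t-w_s\|\le K.$$
In particular $\ell_t\le K^2$. By (8) and the Cauchy–Schwarz inequality,

$$|w_t'\theta_{t-h}(v)-\hat v_t|\le K\sum_{t-h<s<t}q_s^{1/2}|v_s-\hat v_s|.\tag{9}$$

Take $v=f$. For large $T$, (8) and (9) give
$$\sum_{t>T/2}\big(f_t-w_t'\theta_{t-h}(f)\big)^2\le h^2K^2(1+K^2)\big[J_T(f)-J_{T_0}(f)\big].$$

Next, split $U$ into the $h$ sequences $v_t=u_{t+h}1\{t\equiv i \bmod h\}$ and consider one of them. Taking $\theta=0$ shows that $J_T(v)\le\sum_tv_t^2$. By (8), this is equivalent to

$$\sum_{t\ge2}\frac{\hat v_t^2}{1+\ell_t}\le v_1^2+\sum_{t\ge2}q_tv_t^2+2\sum_{t\ge2}\frac{\hat v_tv_t}{1+\ell_t}.$$

If $t\equiv i$, then $\hat v_t$ involves $u_{s+h}$ only for $s\le t-h$. Hence $\hat v_t$ and $\ell_t$ are $\mathcal F_t$-measurable. The last sum is integrable, because $\hat v_t^2\le\ell_t\sum_{s<t}v_s^2$, and so it has mean zero. Also $\mathrm E\sum q_tv_t^2\le M\,\mathrm ED$.

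It follows that $\sum q_tv_t^2$ and $\sum\hat v_t^2$ are $O_p(1+\mathrm ED)$. By (9), so is $\sum_{t>T/2}(w_t'\theta_{t-h}(v))^2$. Linearity of $\theta_{t-h}$ completes the proof. Q.E.D.

**Lemma 2** *Under the same assumptions, $\mathrm ED\le C(\log T+T\sqrt{\tau+\kappa})$.*

*Proof.* We have $D\le\log\det(I+Q)$, where $Q=(w_s'w_t)_{s,t\le T}$ satisfies
$$Q\le(\mathbf 1\mathbf 1'+2\tau GL'LG')+(2\tau HH'+\kappa\Gamma).$$
On positive semidefinite matrices, $Q\mapsto\log\det(I+Q)$ is increasing, subadditive and concave. The first bracket has bounded rank and contributes at most
$$C\log(1+\|L\|^2)+C\log(1+T+\|G\|_F^2).$$
Since $\mathrm E\|G\|_F^2\le CT^3$, this has mean at most $C\log T$. By Jensen's inequality, (5) and (7), the second bracket contributes at most $CT\sqrt{\tau+\kappa}$ in mean. Q.E.D.

It remains to show that $J_T(f)$ and $J_{T_0}(f)$ are both close to $J^*$. The following lemma shows that the loadings are nearly orthogonal to the directions in which the idiosyncratic components are large, however large they are.

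**Lemma 3** *Let $Y$ have $n$ independent columns $Y^1,\dots,Y^n$ with mean zero, such that $\mathrm E(v'Y^j)^4\le M[\mathrm E(v'Y^j)^2]^2$ for all $v$. For nonrandom $a\in\mathbb R^n$ and $\nu>0$,*
$$\mathrm E\big[a'Y'(YY'+\nu I)^{-1}Ya\big]\le M\max_ja_j^2\;\mathrm E\log\det(I+YY'/\nu).$$

*Proof.* Denote the quadratic form by $Q$. Apply (8) along the cross-section, to the ridge regression of $a_j$ on $Y^j$ started from $A_0=\nu I$. With $\hat a_j$ and $\ell_j$ referring to that regression,
$$\|a\|^2-Q=\min_v\big\{\|a-Y'v\|^2+\nu\|v\|^2\big\}=\sum_{j=1}^n\frac{(a_j-\hat a_j)^2}{1+\ell_j}.$$

Let $\mathrm E_j$ denote expectation given $Y^1,\dots,Y^{j-1}$, and put $\bar\ell_j=\mathrm E_j\ell_j$. Since $\hat a_j$ is linear in $Y^j$, we have $\mathrm E_j\hat a_j=0$. By the Cauchy–Schwarz inequality,
$$a_j^2=\big[\mathrm E_j(a_j-\hat a_j)\big]^2\le(1+\bar\ell_j)\,\mathrm E_j\frac{(a_j-\hat a_j)^2}{1+\ell_j}.$$
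Hence $\mathrm EQ\le\sum_ja_j^2\,\mathrm E[\bar\ell_j/(1+\bar\ell_j)]$.

Now $\ell_j$ is a sum of squares of linear forms in $Y^j$, so Minkowski's inequality gives $\mathrm E_j\ell_j^2\le M\bar\ell_j^2$. By the Cauchy–Schwarz inequality again,
$$\bar\ell_j^2\le\mathrm E_j\Big[\frac{\ell_j}{1+\ell_j}\Big]\big(\bar\ell_j+M\bar\ell_j^2\big).$$
Thus $\bar\ell_j/(1+\bar\ell_j)\le M\,\mathrm E_j\log(1+\ell_j)$. Sum over $j$ and use the last identity in (8). Q.E.D.

**Lemma 4** *Under A1–A4,*
$$J_T(f)\le J^*+O_p\Big(\frac T{n\sqrt\tau}+\frac{T^2}{n^2}\Big).$$

*Proof.* Fix $\epsilon>0$ and put
$$\tau_1=\min(\tau,\epsilon^2n^2/T^2),\qquad P=H'(HH'+I/\tau_1)^{-1}H,\qquad \chi=\frac{\operatorname{tr}(L'PL)}{\lambda_{\min}(L'L)}.$$

The nonzero columns of $HL$ are those of $\Xi\Omega\Lambda/n$. Each has the form $n^{-1}\sum_lY_la_l$. The vectors $a_l$ are nonrandom with bounded entries, because $\Omega$ has at most $p+1$ nonzero entries per row and $B$ has bounded column sums. Moreover, $HH'\ge M^{-3}Y_lY_l'/n$ for each $l$. The corresponding diagonal entry of $L'PL$ is therefore at most
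$$\frac Cn\sum_{l=0}^pa_l'Y_l'\big(Y_lY_l'+(n/\tau_1)I\big)^{-1}Y_la_l .$$
Lemma 3, Jensen's inequality and (7) give

$$\mathrm E\chi\le CT\sqrt{\tau_1}/n\le C\epsilon.\tag{10}$$

Let $b$ minimize $\|Hb\|^2+\|b\|^2/\tau_1$ subject to $L'b=g$. Since $(I+\tau_1H'H)^{-1}=I-P$, the minimum equals
$$\tau_1^{-1}g'(L'L-L'PL)^{-1}g.$$
We have $L'PL\le\chi L'L$. If $\chi\le1/2$, the minimum is therefore at most $(1+2\chi)\|b_0\|^2/\tau_1$.

Now $f_t-b'W_t=-b'\eta_t$, so $J_T(f)\le\|Hb\|^2+\|b\|^2/\tau$. Using $\|b\|\ge\|b_0\|$ and $\tau_1\le\tau$, on the event $\chi\le1/2$ we obtain
$$J_T(f)-J^*\le\|Hb\|^2+\frac{\|b\|^2-\|b_0\|^2}{\tau_1}\le\frac{C\chi}{\tau_1}.$$
By (10), this event has probability at least $1-C\epsilon$, and the right side has mean at most
$$\frac{CT}{n\sqrt{\tau_1}}\le\frac{CT}{n\sqrt\tau}+\frac{CT^2}{\epsilon n^2}.$$
Since $\epsilon$ is arbitrary, the claim follows. Q.E.D.

**Lemma 5** *Under A1–A4,*
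$$J_{T_0}(f)\ge J^*-O_p\Big(\frac1{\tau^2T}+\frac Tn+1\Big).$$

*Proof.* In this proof all vectors and matrices are restricted to dates $t\le T_0$. For any $z$ with $\sum z_t=0$, completing squares in the definition of $J_{T_0}$ gives

$$J_{T_0}(f)\ge2z'f-\|z\|^2-\tau\Big\|\sum z_tW_t\Big\|^2-\kappa\Big\|\sum z_t\iota_t\Big\|^2.\tag{11}$$

Let $S=\sum_{t=2}^{T_0}\Delta G_t\Delta G_t'$. On the event in A3, put
$$d_t=\tau^{-1}\Delta G_t'S^{-1}(L'L)^{-1}g,$$
so that $\|d\|^2\le C/(\tau^2T)$. Define $z$ by requiring $\sum z_tv_t=\sum_{t\ge2}d_t\Delta v_t$ for every sequence $v$. Then $\sum z_t=0$, $\|z\|\le2\|d\|$ and $\|\sum z_t\iota_t\|=\|d\|$. Also
$$z'f=J^*,\qquad \sum z_tW_t=b_0/\tau+(\Delta H)'d.$$
Substituting in (11),

$$J_{T_0}(f)\ge J^*-6\|d\|^2-\|\Delta Hb_0\|^2-\tau\|\Delta H\|^2\|d\|^2.\tag{12}$$

By A4, the diagonal entries of $(\Delta Y_l)'\Delta Y_l$ have second moments at most $CT^2$, and the other entries have second moments at most $CT$. The Frobenius norm of this matrix is thus $O_p(\sqrt n\,T+n\sqrt T)$. Together with (5), this gives

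$$\|\Delta Hb_0\|^2=O_p(T/n),\qquad\|\Delta H\|^2=O_p(T/\sqrt n+\sqrt T).\tag{13}$$

The last term of (12) is therefore $O_p\big(1/(\tau\sqrt n)+1/(\tau\sqrt T)\big)$. By the inequality between arithmetic and geometric means, this is $O_p\big(1/(\tau^2T)+T/n+1\big)$. Q.E.D.

To prove Proposition 1, take $\kappa=0$ and insert Lemmas 2, 4 and 5 in Lemma 1. In the stated range of $\tau$ we have $T^{-1}\log T\le C\sqrt\tau$ and $1/n\le C/(n\sqrt\tau)$, which gives the bound. Consistency follows from $1/(n\sqrt\tau)\le\sqrt T/n$. The last claim follows by substitution. Q.E.D.

## 7 Appendix B: proofs of Propositions 2 and 3

Fix an origin $t\in(T/2,T]$ and let $e=F_t-\hat y_{t+1|t}$. All stochastic orders below are uniform in $t$ and $\tau$. It suffices to bound $e^2$ from below. Indeed, suppose that $\Pr(e^2<a)\le\epsilon$ at every origin. By Markov's inequality, with probability at least $1-2\epsilon$ we then have $e^2\ge a$ at half of the origins or more.

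We use two facts about a $k\times N$ matrix $\mathcal G$ with independent standard normal entries.

- **(G1)** If $N\ge4k$, its $k$-th singular value is at least $\sqrt N/4$ with probability at least $1-\exp(-N/32)$ (Davidson and Szarek, 2001, Theorem II.13).
- **(G2)** For nonrandom $A$, $\mathrm E\|A\mathcal G\|\le\sqrt N\|A\|+\|A\|_F$ (Halko et al., 2011, Proposition 10.1).

The Bayesian and principal components forecasts are invariant under rotations of $X_s$. After a rotation,
$$X_s/\sqrt n=(S_s,\;Y_s'/\sqrt n)',\qquad S_s=F_s+\bar\xi_s .$$
Here $\sqrt n\,\bar\xi_s$ and the $n-1$ coordinates of $Y_s$ are independent standard Gaussian random walks. Let $\tilde Y$ be the matrix of the demeaned observations $Y_s'$, $s<t$. For $v\in\mathbb R^t$, let $V$ be the vector with entries $V_s=\sum_{r\ge s}v_r$.

**Lemma 6**

*(i) If $k<n$ and $4k\le t-2$, the $k$-th largest eigenvalue of $\tilde Y'\tilde Y$ is at least $nT^2/(Ck^2)$ with probability tending to one.*

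*(ii) Simultaneously for all $v\in\mathbb R^t$,*
$$\|V\|\le O_p(1)\Big(n^{-1/2}\Big\|\sum_sv_sY_s\Big\|+\frac Tn\|v\|\Big).$$

*Proof.* (i) The covariance matrix of a demeaned random walk of length $m=t-1$ has nonzero eigenvalues $[4\sin^2(\pi j/2m)]^{-1}\ge m^2/(\pi j)^2$, for $1\le j<m$. Retaining the largest $4k$ gives
$$\tilde Y'\tilde Y\ge \frac{m^2}{(4\pi k)^2}\,\mathcal G'\mathcal G,$$
with $\mathcal G$ standard normal of size $4k\times(n-1)$. Either $\mathcal G$ or its transpose contains a submatrix of size $k\times\max(4k,n-1)$. Apply (G1) to that submatrix.

(ii) Let $\Sigma=(\min(r,s))_{r,s\le t}$, so that $\|V\|=\|\Sigma^{1/2}v\|$. The matrix $Y$ with rows $Y_s'$, $s\le t$, can be written as $\Sigma^{1/2}\mathcal G$. Let $\Pi$ project on the first $\min(t,\lfloor n/8\rfloor)$ eigenvectors of $\Sigma$.

By (G1), with probability tending to one, $\|\Sigma^{1/2}\Pi v\|\le C\|Y'\Pi v\|/\sqrt n$ for all $v$. By (6) and (G2),
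$$\|\Sigma^{1/2}(I-\Pi)\|\le CT/n,\qquad\mathrm E\|(I-\Pi)Y\|\le CT/\sqrt n.$$
The triangle inequality gives the claim. Q.E.D.

*Proof of Proposition 2.* Let $y=(y_{s+1})_{s<t}$ and $u=(u_{s+1})_{s<t}$. Consider the ridge regression of a vector $z\in\mathbb R^{t-1}$ on a constant and $Y_s/\sqrt n$ alone. Its minimized criterion is $z'Nz$, where $0\le N\le I$. Its prediction at date $t$ is $\omega'z$, where by the normal equations $\omega$ solves

$$\min_\omega\Big\{\|\omega\|^2+\frac\tau n\Big\|Y_t-\sum_{s<t}\omega_sY_s\Big\|^2\Big\}\quad\text{subject to}\quad\sum_{s<t}\omega_s=1.\tag{14}$$

Both $N$ and $\omega$ are functions of $Y$ only. Quadratic forms in $N$ run over the dates $s<t$.

In the full regression, the coefficient on $S_s$ is $1-\delta$, where

$$\delta=\frac{\tau^{-1}+S'N(\bar\xi-u)}{\tau^{-1}+S'NS}.\tag{15}$$

With $v=(-\omega',1)'$, the forecast is $(1-\delta)v'S+\omega'y$. Hence
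$$e=\delta\,v'S-(v'\bar\xi+\omega'u).$$

This equals $\delta F_t$ plus a remainder, and $F_t$ is independent of $\delta$ and the remainder. Thus $|e|\gtrsim_p|\delta|$.

Put $\psi^2=\|\omega\|^2+\|V\|^2/n$. Given $Y$, the variable $v'\bar\xi+\omega'u$ is $\mathcal N(0,\psi^2)$ and $v'S$ is $\mathcal N(0,1+\psi^2)$. Therefore
$$\psi\le O_p(1)\big(|e|+|\delta||v'S|\big)\le O_p(1)\,|e|\sqrt{1+\psi^2}.$$
We conclude that

$$e^2\gtrsim_p\delta^2+\min(1,\psi^2).\tag{16}$$

*The term $n^{-1/2}$.* We have $V_1=0$, $V_t=1$ and $V_{s+1}-V_s=\omega_s$. Hence

$$1=\sum_{s<t}\omega_s(V_s+V_{s+1})\le2\|\omega\|\,\|V\|.\tag{17}$$

It follows that $\psi^2\ge2\|\omega\|\|V\|/\sqrt n\ge n^{-1/2}$.

*The term $T/n^2$.* We may assume $n\le T/8$, since otherwise $T/n^2\le8n^{-1/2}$. Let $a^m$ put weight $1/m$ on each of the $m$ dates preceding $t$, and let $r_m=Y_t-\sum_sa^m_sY_s$. Then $\mathrm E\|r_m\|^2\le nm$.

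Take $m=\lfloor T/n\rfloor$ and $a=a^m+\tilde Y(\tilde Y'\tilde Y)^{-1}r_m$. This vector is feasible in (14) and makes the second term vanish. By Lemma 6(i) with $k=n-1$,
$$\|\omega\|^2\le\|a\|^2\le\frac2m+\frac{2\|r_m\|^2}{\lambda_{\min}(\tilde Y'\tilde Y)}=O_p(n/T).$$
Then (17) gives $\|V\|^2\gtrsim_pT/n$, and so $\psi^2\gtrsim_pT/n^2$.

*The term $T^{-2/5}$.* We may assume $n>T^{4/5}$, since otherwise $T^{-2/5}\le n^{-1/2}$.

Suppose first that $\tau\ge T^{-4/5}$. Comparing $\omega$ with $a^m$ in (14), for $m=\lfloor T^{2/5}\rfloor$, gives
$$\frac1n\Big\|\sum_sv_sY_s\Big\|^2\le\frac1{\tau m}+\frac{\|r_m\|^2}n=O_p(T^{2/5}).$$
Since $(T/n)^2\le T^{2/5}$, Lemma 6(ii) yields $\|V\|^2\le O_p(T^{2/5})(1+\|\omega\|^2)$. By (17), $\|\omega\|^2(1+\|\omega\|^2)\gtrsim_pT^{-2/5}$. Hence $\psi^2\ge\|\omega\|^2\gtrsim_pT^{-2/5}$.

Suppose now that $\tau<T^{-4/5}$. Let $Q=\tau^{-1}+\bar\xi'N\bar\xi$, so that $Q\ge T^{4/5}$. The denominator of (15) is at most $2Q+2\|F\|^2=O_p(Q+T)$. The numerator is $Q+F'N\bar\xi-S'Nu$.

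Given $Y$ and $\bar\xi$, the last two terms have mean zero and variance at most $C(Q+T)$. They are therefore $o_p(Q)$. It follows that
$$|\delta|\gtrsim_p\frac Q{Q+T}\ge\tfrac12T^{-1/5}.$$

Inserting these bounds in (16) gives $e^2\gtrsim_p\min(1,\rho_{nT})$. The final statement of the proposition follows from Proposition 1, since (4) satisfies A1–A4. Q.E.D.

*Proof of Proposition 3.* (i) The error is Gaussian, with variance at least $\operatorname{Var}(F_t|X_t)=t/(t+n)$.

(ii) Let $\hat b$ be the vector of estimated coefficients on $(S_s,Y_s'/\sqrt n)'$. Let $d_k$ be the $k$-th eigenvalue of the demeaned cross-product matrix of these regressors. By interlacing and Lemma 6(i), $d_k\gtrsim_pT^2/k^2$.

The vector $\hat b$ lies in the span of the first $k$ eigenvectors, and the fitted values are a projection of $y$. Hence $d_k\|\hat b\|^2\le\|y\|^2=O_p(T)$, so that $\|\hat b\|^2=O_p(k^2/T)=o_p(1)$.

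The error is $(1-\hat b_1)F_t$ plus a remainder, and $F_t$ is independent of $\hat b$ and the remainder. Thus $|e|\gtrsim_p1$.

(iii) Reveal $y_{t+1}$ to the forecaster as well. The process $Y$ and the additional data carry no information on $F_t$. Since $F_t=S_t-\bar\xi_t$, it is enough to bound the conditional variance of $\bar\xi_t$.

The variables $S_s-y_{s+1}/2$, $s\le t$, equal $\bar\xi_s$ plus independent $\mathcal N(0,1/2)$ errors, and both parts are independent of the $y_{s+1}$. The conditional law of $(\bar\xi_s)_{s\le t}$ is therefore Gaussian. Its precision matrix $\Theta$ satisfies
$$v'\Theta v=n\sum_{s\le t}(\Delta v_s)^2+2\|v\|^2,\qquad v_0=0.$$

Let $v$ rise linearly from $0$ to $1$ over the last $m=\lfloor\sqrt n/2\rfloor\le t$ dates. By the Cauchy–Schwarz inequality,
$$(\Theta^{-1})_{tt}\ge\frac{v_t^2}{v'\Theta v}\ge\frac1{n/m+2m}\ge\frac1{C\sqrt n}.$$
Given the forecaster's information, $e$ is thus Gaussian with variance at least $1/(C\sqrt n)$. Q.E.D.

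## 8 Appendix C: proof of Proposition 4

We use Appendix A with $\kappa=1/n$. In the definition of $J_T(f)$, put the coefficient $b_0$ on $W_t$ and minimize over the increments of the intercept. This gives

$$J_T(f)\le J^*+b_0'H'(I+\Gamma/n)^{-1}Hb_0.\tag{18}$$

By (7),

$$\operatorname{tr}\big[(I+\Gamma/n)^{-1}\Gamma/n\big]\le\log\det(I+\Gamma/n)\le\pi T/\sqrt n.\tag{19}$$

(i) By (5) and (19), the last term of (18) is $O_p(T/\sqrt n)$. Use this in place of Lemma 4. Lemmas 1, 2 and 5 then give
$$R_{nT}=O_p\big((\tau T)^{-2}+\sqrt\tau+n^{-1/2}\big).$$
Setting $\tau=T^{-4/5}$ proves the claim.

(ii) Now $L$ and $b_0$ are random. We have $\mathrm E\|L\|^2\le C$. With probability tending to one, $\lambda_{\min}(L'L)\ge1/C$ and hence $\|b_0\|\le C$.

Condition on $\Omega$ and apply the first inequality of (5) to each of its eigenvectors. Since $\Omega$ is independent of $\Xi$,

$$\mathrm E[HH']=\frac1n\mathrm E[\Xi\Omega\Xi']\le\frac Cn\,\mathrm E[\operatorname{tr}\Omega]\,\Gamma\le\frac Cn\Gamma.\tag{20}$$

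We check each step of Appendix A.

- Lemma 1 holds unchanged, because $w_t$ is $\mathcal F_t$-measurable and $\|\Omega\|=O_p(1)$.
- The proof of Lemma 2, with (20) in place of (5), gives $\mathrm ED\le C(\log T+T/\sqrt n)$.
- Since $Hb_0b_0'H'\le\|b_0\|^2HH'$, (18)–(20) give $J_T(f)\le J^*+O_p(T/\sqrt n)$.
- By (20), $\|\Delta H\|_F^2=O_p(T/n)$. This implies (13), so Lemma 5 holds. With $\tau=T^{-1/2}$ it gives $J_{T_0}(f)\ge J^*-O_p(1+T/n)$.

Inserting these bounds in Lemma 1 gives $T\,R_{nT}=O_p(\log T+T/\sqrt n)$. Q.E.D.
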